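# The One-Child Decision Stump Is Minimax Optimal for Additive Models with a Variance Gap

Claude

*Autonomous unpublished manuscript*

## Abstract

DStump ranks features by the variance of the response in one child of a single split. Kazemitabar et al. showed that it finds the $s$ active features among $p$ from $O(s^2\log p)$ samples, in additive models whose components have a variance gap of order $1/s$. For linear and monotone components, two-child stumps were later shown to need only $O(s\log p)$ samples. We prove that no algorithm achieves such an improvement on the original class: with independent uniform features, order $s^2\log p$ samples are necessary, even without noise. When $\log p\ll s\le p/2$ and no component dominates, we determine the threshold with its exact constant, and a one-child stump with a suitably placed cut attains it. In the same regime we find the exact threshold for components with $J\gg\log p\,\log^2s$ equal steps. Its order falls below $s^2\log p$ precisely when $J\ll s^2\log p$.

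## 1 Introduction

Impurity reduction is a standard way to rank features. Kazemitabar, Amini, Bloniarz and Talwalkar [1] gave high-dimensional guarantees for its simplest version, DStump, which splits the sample at the median of a feature and measures the variance of the response in the left half. Their most general theorem covers sparse additive models and assumes no smoothness. Its main hypothesis is a *variance gap*: each active component loses variance when the right end of its domain is removed.

In the usual scaling, their theorem asks for $s^2\log p$ samples, against the benchmark $s\log p$ for linear models. For linear and monotone components, the extra factor disappears if both children are used [2]. This suggests that the one-child score is simply wasteful.

We show that on the variance-gap class the one-child score is optimal. A finite-sample lower bound, valid for every estimator, matches the guarantee of [1] up to a constant for each fixed location of the gap. It holds whenever the gap is at most a constant fraction of its largest possible value. On the same class, the two-child median stump fails at every even sample size.

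We then locate the threshold exactly for models with many components, none of them dominant. One equation covers both unrestricted components and sufficiently fine step functions. The optimal procedure examines one feature at a time, so in this regime fitting the components jointly does not improve even the leading constant. This remains true for noiseless responses.

## 2 Related Work

The closest results are upper bounds. Klusowski and Tian [3] analyzed stumps with optimized cuts. Banihashem, Hajiaghayi and Springer [2] obtained $O(s\log p)$ for two-child stumps when the components are linear, or monotone with a gap in means. The lower bound used for comparison in [1, 2] is Wainwright's bound for linear models [4], of order $s\log p$. We know of no stronger one for the class in [1].

A second line of work assumes smoothness. In the Gaussian white noise model, Ingster and Stepanova [5] and Butucea and Stepanova [6] found sharp selection boundaries for additive signals. The factor $\sqrt{2\log p}+\sqrt{2\log s}$ in our threshold appears there. Wahl [7] gave sufficient conditions under random design for Sobolev smoothness above $1/2$. The white noise boundaries vanish with the noise level. Our threshold is governed by the variance of the whole response, and has an additional term that comes from local changes in that variance.

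Several ingredients of the proofs are borrowed. Using a rough mean function to imitate noise is a known device in lower bounds for variance estimation [8, 9]. Sums of products of nearby responses are classical goodness-of-fit statistics. Our comparison of maxima uses Chatterjee's interpolation [10], as extended to Gaussian functionals by Nourdin, Peccati and Viens [11].

## 3 Limits of selection consistency

We observe the design $X=(x_{ij})\in\mathbb R^{n\times p}$ and the responses
$$y_i=\sum_{k\in S}f_k(x_{ik})+w_i,\qquad i\in[n].$$
The $x_{ij}$ are IID uniform on $[0,1]$, and the $w_i$ are IID $N(0,\sigma^2)$, independent of $X$. We allow $\sigma=0$. The size $s=|S|<p$ is known. An estimator $\hat S$ is any $s$-subset of $[p]$ computed from the data, possibly with randomization.

Fix $\delta\in(0,1/2]$, let $U\sim\mathrm{Unif}(0,1)$, and write $\|Z\|_{\psi_2}=\sup_{q\ge1}q^{-1/2}(\mathbb E|Z|^q)^{1/q}$. Following [1], set
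$$\psi(f)=\sup_{\alpha\in[0,1]}\|f(\alpha U)\|_{\psi_2},\qquad \operatorname{gap}(f)=\operatorname{var}f(U)-\operatorname{var}f((1-\delta)U).$$

**The algorithm.** Divide $(1-\delta,1]$ into $J$ equal *bins*. For feature $j$, let $L_j=\{i:x_{ij}\le1-\delta\}$ and $N_j=|L_j|$. Write $i\sim_j i'$ if $i\ne i'$ and $x_{ij},x_{i'j}$ lie in the same bin. We allow $J=\infty$, in which case there are no such pairs. Let $\operatorname{imp}(v)$ be the mean squared deviation of the entries of $v$ from their average $\bar v$.

---

**Algorithm 1** One-child stump with a pair correction

**input** $X$, $y$, $s$, $\delta$, $J$

**for** $j=1,\dots,p$, compute
$$D_j(y)=N_j\big[\operatorname{imp}(y)-\operatorname{imp}(y_{L_j})\big]+\sum_{i\sim_j i'}(y_i-\bar y_{L_j})(y_{i'}-\bar y_{L_j})$$

**output** the $s$ features with the largest scores

---

The sum runs over ordered pairs, and $D_j=0$ if $L_j$ is empty. For $J=\infty$ we call this algorithm the *one-child stump*. It is DStump with the cut moved to $1-\delta$ and the impurity reduction weighted by the size of the child.

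**The models.** The first model is the class treated by Theorem 3 of [1].

**Model 1** (Variance-gap class $\mathcal F(\Psi,g)$). *The components satisfy $\sum_{k\in S}\psi(f_k)^2\le\Psi$. For each $k\in S$, $\operatorname{gap}(f_k)\ge g$ and*
$$\operatorname{var}f_k(\alpha U)\le\operatorname{var}f_k((1-\delta)U)\quad\text{for all }\alpha\le1-\delta.\tag{1}$$

To obtain exact constants, we normalize the response and exclude dominant components. Fix constants $\gamma>0$ and $\sigma\ge0$ with $\gamma+\sigma^2<1$. Fix also $B\ge B_0/\delta$, where $B_0$ is a sufficiently large absolute constant.

**Model 2** (Balanced class $\mathcal B_J$). *The model lies in $\mathcal F(B,\gamma/s)$, and $\operatorname{var}(y_1)\le1$. Each active component satisfies $\mathbb Ef_k(U)^4\le B/s^2$ and is constant on each of the $J$ bins. For $J=\infty$ the last requirement is dropped.*

### 3.1 General Additive Setting

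For $\delta<1/8$, Theorem 3 of [1] states that DStump recovers $S$ with high probability on $\mathcal F(\Psi,g)$ when $n\gtrsim\log(p-s)$ and
$$n\gtrsim\frac{(\Psi+\sigma^2)^2}{g^2}\log(p-s).\tag{2}$$
Since $\operatorname{gap}(f)\le2\psi(f)^2$, the class is empty unless $g\le2\Psi/s$. In particular, (2) implies the first condition. Our first result is a converse.

**Theorem 1.** *Let $0<g\le\delta\Psi/(2s)$ and $\sigma\ge0$, and put*
$$\mathcal I_n=\frac{2ng^2}{\delta(\Psi+\sigma^2)^2}.$$
*Every estimator satisfies*
$$\inf_{\mathcal F(\Psi,g)}\mathbb P(\hat S=S)\le\frac{\mathcal I_n+\log2}{\log(p-s+1)},\qquad \inf_{\mathcal F(\Psi,g)}\frac{\mathbb E|\hat S\cap S|}{s}\le\frac{\mathcal I_n+\log2}{\log(p/s)}.$$

Thus, for fixed $\delta$ and large $p-s$, condition (2) is necessary up to a constant throughout this range of $g$. The usual scaling gives the following.

**Corollary 1.** *In Theorem 1, fix $\delta$ and let $\Psi\asymp1$ and $g\asymp1/s$. As $p-s\to\infty$, uniformly consistent selection requires $n\gtrsim s^2\log(p-s)$. If $p/s\to\infty$ and $n=o(s^2\log(p/s))$, every estimator finds a vanishing expected fraction of $S$ in the worst case.*

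The same construction shows that the choice between one child and two matters on this class.

**Proposition 1.** *Under the assumptions of Theorem 1, let $n$ be any even number. Select the $s$ features whose median splits have the smallest sum of the two child variances, breaking ties at random. Then $\inf_{\mathcal F(\Psi,g)}\mathbb P(\hat S=S)\le1/2$.*

### 3.2 Balanced Setting

Now let $p\to\infty$ with
$$p\ge2s,\qquad \frac{s}{\log p}\to\infty,\qquad \frac{J}{\log p\,\log^2s}\to\infty.\tag{3}$$
Put $\Lambda=\sqrt{2\log p}+\sqrt{2\log s}$, and let $n^*$ be the positive solution of
$$(1-\delta)\,n+\frac{\delta n^2}{J}=\frac{2\delta\Lambda^2s^2}{\gamma^2}.\tag{4}$$

**Theorem 2.** *Assume Model 2 and (3), and fix $\varepsilon\in(0,1)$.*

*(a) If $n\le(1-\varepsilon)n^*$, then $\sup_{\hat S}\inf_{\mathcal B_J}\mathbb P(\hat S=S)\to0$.*

*(b) If $(1+\varepsilon)n^*\le n=O(n^*)$, then Algorithm 1 satisfies $\inf_{\mathcal B_J}\mathbb P(\hat S=S)\to1$.*

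For larger $n$ one can discard samples. The two terms on the left of (4) correspond to the two terms of the score, and each dominates in one regime.

**Corollary 2.** *Assume Model 2 and (3). If $J/(s^2\log p)\to\infty$, and in particular if $J=\infty$, then*
$$n^*\sim\frac{4\delta}{1-\delta}\cdot\frac{s^2}{\gamma^2}\big(\sqrt{\log p}+\sqrt{\log s}\big)^2,\tag{5}$$
*and the one-child stump attains this threshold. If $J=o(s^2\log p)$, then $n^*\sim\sqrt{2J}\,\Lambda s/\gamma=o(s^2\log p)$.*

This follows by solving (4) and using $\mathcal B_J\subset\mathcal B_\infty$.

The cost of not knowing $\delta$ is bounded. By (1), the gap at $1/2$ is at least the gap at $1-\delta$, and the proof of (b) does not use (1). Hence a stump that cuts at $1/2$ needs asymptotically at most $(1-\delta)/\delta$ times the sample size (5).

### 3.3 Proof of Theorem 1 and Proposition 1

**Components that imitate noise.** Put $u=\Psi/(2s)$ and
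$$h(x)=u+(g/\delta)\mathbf 1\{x>1-\delta\},$$
so that $u\le h\le2u$. Divide each of $[0,1-\delta]$ and $(1-\delta,1]$ into $N\ge3$ equal cells. Define a random function $f$ as follows.

- On the first left cell, $f=0$.
- On the last left cell, $f=\sqrt{2u}$ on one half and $f=-\sqrt{2u}$ on the other.
- On any other cell, with left endpoint $x_0$ and length $d$,
$$f(x)=\sqrt{h(x)}\;\Phi^{-1}\big(\{(x-x_0)/d+\omega\}\big).$$

Here $\Phi$ is the normal distribution function, braces denote the fractional part, and each cell has its own independent uniform shift $\omega$. We set $f=0$ at the finitely many points where the formula is infinite.

Every cell has mean zero. Hence $\operatorname{var}f((1-\delta)U)=u$ and $\operatorname{var}f(U)=u+g$, so the gap is $g$.

No cell is longer than the first, so the nonzero cells meeting $[0,\alpha]$ have total length at most $\alpha$. On each cell the average of $|f|^q$ is at most $(2uq)^{q/2}$. Therefore $\psi(f)^2\le2u=\Psi/s$.

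The same observation gives $\int_0^\alpha f^2\le u\alpha$ when $\alpha$ precedes the last left cell. Inside that cell the integral equals $2u\alpha-u(1-\delta)\le u\alpha$. This proves (1). Thus $s$ independent copies of $f$ always form a member of $\mathcal F(\Psi,g)$.

With probability at least $1-s(2n+n^2)/N$, each active feature places its $n$ values in distinct cells of the third kind. Given such a design, averaging over the shifts makes the responses independent, with
$$y_i\sim N(0,v_i),\qquad v_i=\sigma^2+\sum_{k\in S}h(x_{ik}).\tag{6}$$
As $N\to\infty$, the averaged law of the data converges in total variation to the law $\mathbb P_S$ defined by (6). It suffices to prove the bounds under $\mathbb P_S$.

**Bounding the information.** For $v,v'\ge(\Psi+\sigma^2)/2$,
$$\mathrm{KL}\big(N(0,v)\,\|\,N(0,v')\big)\le\frac{(v-v')^2}{2vv'}\le\frac{2(v-v')^2}{(\Psi+\sigma^2)^2}.$$
Also $\operatorname{var}h(U)\le g^2/\delta$. Replace $h$ by its mean for $r$ of the active features in (6). The divergence from $\mathbb P_S$ to the resulting law is then at most $r\mathcal I_n$.

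Take $S=[s-1]\cup\{k\}$ with $k$ uniform on $\{s,\dots,p\}$. Making the replacement for feature $k$ gives a reference law that does not depend on $k$. Fano's inequality yields the first bound.

For the second bound, take $S$ uniform and make the replacement for all active features. Under this reference law $\mathbb P_0$, the sets $\hat S$ and $S$ are independent, so
$$\mathbb E_0(p/s)^{|\hat S\cap S|}=\mathbb E_0\sum_{V\subset\hat S}(p/s-1)^{|V|}\mathbf 1\{V\subset S\}\le2^s.$$
The variational formula for KL divergence gives $\log(p/s)\,\mathbb E|\hat S\cap S|\le s\mathcal I_n+s\log2$. This proves Theorem 1.

**The two-child stump.** This procedure ranks features by $|\sum_i\xi_{ij}y_i|$, where $\xi_{ij}=\pm1$ records the side of the median on which $x_{ij}$ lies. Under (6), given $X$, these sums are jointly Gaussian and centered, with common variance $\sum_iv_i$. Any two of them are therefore exchangeable. A given active feature outranks a given inactive one with probability $1/2$, which proves Proposition 1. ∎

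### 3.4 Proof of Theorem 2

The lemmas below are proved in the supplementary material. Write $\ell=\log p$. Constants $C$ may depend on the fixed parameters, and $\|\cdot\|$ denotes the Euclidean or operator norm. Set
$$\lambda=\delta n/J,\qquad m=n(1-\delta+\lambda),\qquad M=1+2\lambda+3\log n.$$
Here $\lambda$ is the expected number of points in a bin, and $m$ is the left side of (4).

In (a) we may take $n=\lfloor(1-\varepsilon)n^*\rfloor$, since an estimator can ignore samples. Then $m\asymp s^2\ell$ in both parts, and eventually $n\le s^3$. From $\lambda^2\le m/J$ and (3) we get $\lambda\log s=o(s)$. Consequently
$$n\gg s\ell\log s,\qquad M\log n=o(s),\qquad M\le C(1+\lambda)\log s.\tag{7}$$

Let $M_j$ be the larger of $1$ and the largest bin count of feature $j$. A binomial Chernoff bound for the bin containing each sample gives
$$\mathbb P(M_j>1+2\lambda+x)\le ne^{-x}.$$
Call $j$ *light* if $M_j\le M$; this has probability at least $1-n^{-2}$. With probability tending to one, all active features are light and $\max_jM_j\le M+\ell=o(s)$.

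**The upper bound.** The score is a quadratic form $D_j(y)=y^TA_jy$. The symmetric matrix $A_j$ depends only on the column $x_j$, and $A_j\mathbf 1=0$. Let $e^j$ be the vector $y-f_j(x_j)$ minus its expectation, with $f_j=0$ for $j\notin S$. Then $e^j$ is independent of $x_j$.

**Lemma 1.** *Uniformly over $\mathcal B_J$, for any deterministic nonempty $V\subset[p]$,*
$$\max_{j\in V}|D_j(e^j)|\le\sqrt{2\delta m}\,\sqrt{2\log|V|}+o_P(s\ell).$$

**Lemma 2.** *Uniformly over $\mathcal B_J$,*
$$\min_{k\in S}\big[D_k(y)-D_k(e^k)\big]\ge m\gamma/s-o_P(s\ell).$$

Apply Lemma 1 to $S$ and to its complement. Together with Lemma 2, this gives
$$\min_{k\in S}D_k(y)-\max_{j\notin S}D_j(y)\ge m\gamma/s-\sqrt{2\delta m}\,\Lambda-o_P(s\ell).$$
If $n\ge(1+\varepsilon)n^*$, then (4) gives $m\gamma/s\ge\sqrt{1+\varepsilon}\,\sqrt{2\delta m}\,\Lambda$. Since $\sqrt m\,\Lambda\asymp s\ell$, part (b) follows.

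**A least favorable prior.** For (a) we may assume that $J$ is finite. If $J=\infty$, pass to a subclass with finite $J\gg n$. In either case,
$$m\le(1-\varepsilon+o(1))\,2\delta\Lambda^2s^2/\gamma^2.$$
Choose constants $a\in(\gamma,1)$, $b\in(\gamma,1-\sigma^2)$ and $\nu\in(0,\sigma^2+b)$ such that
$$(1-\varepsilon)\Big(\frac a{\nu\gamma}\Big)^2<1.\tag{8}$$
This is possible because $a$ can approach $\gamma$ and $\nu$ can approach $1$.

Let $t=\lceil s/\log s\rceil$. Fix a set $S_0$ of $s-t$ features, draw a uniform $t$-subset $T$ of its complement, and put $S=S_0\cup T$. For each $k\in S$ draw an independent $\theta_k\sim N(0,I_J)$. Let $\phi_k$ vanish on $[0,1-\delta]$ and equal $\delta^{-1/2}(\theta_{k\beta}-\bar\theta_k)$ on bin $\beta$. Set
$$f_k=\sqrt{a/s}\;\phi_k\quad(k\in T),\qquad f_k=\sqrt{b/s}\;\phi_k\quad(k\in S_0).$$

**Lemma 3.** *This prior gives $\mathcal B_J$ probability tending to one.*

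It is therefore enough to show that the Bayes probability of finding $T$ tends to zero. For every $j\in[p]$, let $R_j$ be the positive semidefinite matrix with entries $r(x_{ij},x_{i'j})$, where
$$r(x,x')=\delta^{-1}\big(\mathbf 1\{x,x'\text{ share a bin}\}-J^{-1}\mathbf 1\{x,x'>1-\delta\}\big).$$
Given $X$, the vector $\phi_k(x_k)$ is $N(0,R_k)$. Also $\mathbb ER_j=(1-1/J)I$. If $j$ is light, the absolute row sums of $R_j$ are at most $CM$.

**Reduction to white noise.** The components in $S_0$ supply noise even when $\sigma=0$.

**Lemma 4.** *For any deterministic set $V$ of at most $s$ features, $\|s^{-1}\sum_{k\in V}(R_k-\mathbb ER_k)\|\to0$ in probability.*

By Lemma 4, with probability tending to one,
$$\sigma^2I+\frac bs\sum_{k\in S_0}R_k\succeq\nu I.$$
On this event, the contribution of $S_0$ and $w$ is distributed as $N(0,\nu I)$ plus an independent Gaussian vector. The covariance of that vector is determined by $X$ and does not depend on $T$, so an estimator could simulate it. After rescaling, it suffices to consider the experiment
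$$y\mid X,T\sim N(0,\Sigma_T),\qquad \Sigma_T=I+\kappa\sum_{k\in T}R_k,\qquad\kappa=\frac a{\nu s}.$$
The Bayes rule maximizes the likelihood. We fix $T$ and show that exchanging one feature increases the likelihood.

**The likelihood of an exchange.** Lemma 4 and $t=o(s)$ give $\|\Sigma_T-I\|=o_P(1)$. Put
$$H_j=\kappa(R_j-\mathbb ER_j),\qquad\tau^2=\kappa^2m/(2\delta).$$
Then $\tau^2\asymp\ell$, and (8) gives $\limsup\tau/\Lambda<1$.

**Lemma 5.** *With probability tending to one, there are sets $V_1\subset T$ and $V_0\subset S^c$, determined by $X$, with $|V_1|\ge t/2$ and $|V_0|\ge(p-s)/2$, such that uniformly over $j,j'\in V_0\cup V_1$,*
$$\|H_j\|=o(1),\qquad\operatorname{tr}(H_jH_{j'})=2\tau^2\mathbf 1\{j=j'\}+o(\ell).\tag{9}$$

Condition on a design satisfying (9) and $\|\Sigma_T-I\|=o(1)$. The vector $z=\Sigma_T^{-1/2}y$ is standard Gaussian. For $k\in V_1$ and $j\in V_0$, define
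$$\Delta=H_j-H_k,\qquad E=\Sigma_T^{-1/2}\Delta\Sigma_T^{-1/2},\qquad W=I-(I+E)^{-1}.$$
Replacing $k$ by $j$ adds $\Delta$ to the covariance. It changes the log-likelihood by
$$\mathcal L_{jk}=\tfrac12(z^TWz-\operatorname{tr}W)-\tfrac12\big(\log\det(I+E)-\operatorname{tr}W\big).$$

By (9), $\|\Delta\|=o(1)$ and $\|\Delta\|_F^2=4\tau^2+o(\ell)$. Both $E-\Delta$ and $W-\Delta$ therefore have operator norm $o(1)$ and Frobenius norm $o(\sqrt\ell)$. Since $\log(1+x)-x/(1+x)=x^2/2+O(|x|^3)$, the subtracted term in $\mathcal L_{jk}$ equals $\tau^2+o(\ell)$. The Hanson–Wright bound (T1) in the supplement lets us replace $W$ by $\Delta$ in the first term, for all pairs at once. Hence, uniformly,
$$\mathcal L_{jk}=Q_j-Q_k-\tau^2+o_P(\ell),\qquad Q_j=\tfrac12(z^TH_jz-\operatorname{tr}H_j).\tag{10}$$

The $Q_j$ are dependent, but their extremes behave like those of independent Gaussians.

**Lemma 6.** *Let $(H_j)_{j\in V}$, with $2\le|V|\le p$, be deterministic symmetric matrices satisfying (9), where $\tau^2\asymp\ell$. Then $\max_{j\in V}Q_j=\tau\sqrt{2\log|V|}+o_P(\ell)$.*

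Apply Lemma 6 to $(H_j)_{j\in V_0}$ and to $(-H_k)_{k\in V_1}$. Since $\log|V_0|\sim\log p$ and $\log|V_1|\sim\log s$, equation (10) gives
$$\max_{j,k}\mathcal L_{jk}=\tau(\Lambda-\tau)+o_P(\ell).$$
This is positive with probability tending to one, so the Bayes rule misses $T$. Part (a) follows. ∎

## 4 Discussion

The quadratic dependence on $s$ in the additive guarantee of [1] is a property of the model class. A rough component may reveal itself only through a change of order $1/s$ in the local variance of the response. Finding such changes among $p$ candidates takes order $s^2\log p$ samples. Deeper trees, forests and penalized additive fits can improve on this rate only under further assumptions.

The sharp result leaves two cases open. For $J=O(\log p)$, a sample of size $s\log p$ is comparable to or larger than the number $sJ$ of unknown bin values, and our reduction to white noise no longer gives the exact constant. When a few components dominate, the response need not be close to Gaussian. Theorem 1 and (2) still give the worst-case rate over a class that includes such models, but we do not know the constant.

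## References

[1] S. J. Kazemitabar, A. A. Amini, A. Bloniarz and A. Talwalkar. Variable importance using decision trees. *NIPS*, 2017.

[2] K. Banihashem, M. Hajiaghayi and M. Springer. Optimal sparse recovery with decision stumps. *AAAI*, 2023.

[3] J. M. Klusowski and P. M. Tian. Nonparametric variable screening with optimal decision stumps. *AISTATS*, 2021.

[4] M. J. Wainwright. Information-theoretic limits on sparsity recovery in the high-dimensional and noisy setting. *IEEE Trans. Inform. Theory*, 2009.

[5] Yu. I. Ingster and N. Stepanova. Adaptive variable selection in nonparametric sparse regression. *J. Math. Sci.*, 2014.

[6] C. Butucea and N. Stepanova. Adaptive variable selection in nonparametric sparse additive models. arXiv:1508.06660.

[7] M. Wahl. Variable selection in high-dimensional additive models based on norms of projections. arXiv:1406.0052.

[8] L. Wang, L. D. Brown, T. T. Cai and M. Levine. Effect of mean on variance function estimation in nonparametric regression. *Ann. Statist.*, 2008.

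[9] P. M. Aronow and P. Lopatto. Nearly-minimax variance estimation under rough random design. arXiv:2607.13170.

[10] S. Chatterjee. An error bound in the Sudakov–Fernique inequality. Preprint, 2005.

[11] I. Nourdin, G. Peccati and F. Viens. Comparison inequalities on Wiener space. *Stochastic Process. Appl.*, 2014.

[12] M. Rudelson and R. Vershynin. Hanson–Wright inequality and sub-Gaussian concentration. *Electron. Commun. Probab.*, 2013.

[13] J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 2012.

## Supplementary Material

### A Setup

We use standard properties of sub-Gaussian variables, Gaussian concentration, and the following facts.

**(T1)** Let $z$ be standard Gaussian. For a family of at most $p^2$ deterministic matrices $G$, the Hanson–Wright inequality [12] and a union bound give
$$\mathbb E\max_G|z^TGz-\operatorname{tr}G|\le C\big(\sqrt\ell\,\max_G\|G\|_F+\ell\max_G\|G\|\big).$$

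**(T2)** Suppose a function of $n$ independent variables changes by at most $d$ when one variable changes. By McDiarmid's inequality, it lies within $Cd\sqrt{n\ell}$ of its mean with probability at least $1-p^{-3}$.

**(T3)** For a symmetric kernel $k$ and IID inputs,
$$\operatorname{var}\sum_{i\ne i'}k(x_i,x_{i'})\le4n^3\,\mathbb E\big[\mathbb E(k\mid x_1)^2\big]+2n^2\,\mathbb Ek^2.$$

**(T4)** Let $Y_k$ be independent $n\times n$ matrices with $0\preceq Y_k\preceq\rho I$ and $\|\sum_k\mathbb EY_k\|\le1$. Then $\|\sum_k\mathbb EY_k^2\|\le\rho$, and for $0<x\le1$ the matrix Bernstein inequality [13] gives
$$\mathbb P\Big(\big\|\textstyle\sum_k(Y_k-\mathbb EY_k)\big\|>x\Big)\le2n\,e^{-3x^2/(8\rho)}.$$

### B Analysis of Algorithm 1

Let $K_j$ be the adjacency matrix of $\sim_j$, and let $P_j=\|K_j\|_F^2$ be the number of ordered pairs. With probability tending to one, uniformly in $j$,
$$M_j\le M+\ell,\qquad N_j=(1-\delta+o(1))n,\qquad P_j\le\delta n\lambda+o(m).\tag{11}$$
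The first claim was shown in Section 3.4. The second follows from Hoeffding's inequality, since $n\gg\ell$.

For the third, cap each bin count at $M+\ell$ before counting pairs. The capped statistic has mean at most $\delta n\lambda$ and bounded differences $O(M+\ell)$. By (T2), its deviations are $O((M+\ell)\sqrt{n\ell})=o(m)$. The cap has no effect when the first claim holds.

**Proof of Lemma 1.** Fix $j$, drop it from the notation, and condition on a column satisfying (11). With $G=I-\mathbf 1\mathbf 1_L^T/N$,
$$A=\frac Nn\Big(I-\frac{\mathbf 1\mathbf 1^T}n\Big)-\operatorname{diag}(\mathbf 1_L)+\frac{\mathbf 1_L\mathbf 1_L^T}N+G^TKG.$$
Define $A^\circ=(N/n)I-\operatorname{diag}(\mathbf 1_L)+K$. Then
$$\operatorname{tr}A^\circ=0,\qquad\|A^\circ\|_F^2=\frac{N(n-N)}n+P\le(1+o(1))\delta m.$$

The matrix $G-I$ has rank one and bounded norm. Hence $A-A^\circ$ has rank at most four, and both $\|A\|$ and $\|A-A^\circ\|$ are at most $CM_j$.

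The entries of $e$ are IID and centered, with variance at most one and bounded sub-Gaussian norm. Diagonalizing $A-A^\circ$ shows that
$$|e^T(A-A^\circ)e|\le CM_j\ell=o(s\ell)$$
with probability at least $1-p^{-2}$.

Cumulants add over independent components, so the fourth cumulant of $e_1$ is $c_4=O(1/s)$. Thus $e^TA^\circ e$ has mean zero and variance
$$2\operatorname{var}(e_1)^2\|A^\circ\|_F^2+c_4\sum_i(A^\circ_{ii})^2\le(2+o(1))\delta m.$$

The matrix $A^\circ$ is block diagonal, with one block for each occupied bin and one for each point of $L$. A bin contributes $(\sum e_i)^2-(1-N/n)\sum e_i^2$, with sums over its points. A point of $L$ contributes $-(1-N/n)e_i^2$. The centered contribution $Z$ of a block of size $d$ is therefore sub-exponential with norm at most $Cd$. For $|u|d=o(1)$, expanding the exponential gives
$$\log\mathbb Ee^{uZ}\le\tfrac12u^2\operatorname{var}Z+C|u|^3d^3.$$

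The blocks are independent, and $\sum d^3\le M_j(n+P)=o(s^3\ell)$. For $0\le x=O(\sqrt\ell)$, take $u=\pm x/\sqrt{2\delta m}=O(1/s)$. Chernoff's bound gives
$$\mathbb P\big(|e^TA^\circ e|\ge x\sqrt{2\delta m}\big)\le2\exp\big(-x^2/2+o(\ell)\big).$$
Choose $x=\sqrt{2\log|V|}+\eta\sqrt\ell$ for an arbitrary fixed $\eta>0$, and take a union bound over $V$. ∎

**Proof of Lemma 2.** For $k\in S$, put
$$\phi=\sqrt s\,\big(f_k-\mathbb Ef_k((1-\delta)U)\big),\qquad v=\phi(x_k).$$
Then $\mathbb E\phi(U)^4\le C$. Since $\phi$ has mean zero on $[0,1-\delta]$,
$$\gamma\le\operatorname{gap}(\phi)\le\int_0^1\phi^2-\frac1{1-\delta}\int_0^{1-\delta}\phi^2\le\int_{1-\delta}^1\phi^2.\tag{12}$$
Shift invariance of the score gives
$$D_k(y)-D_k(e^k)=s^{-1}D_k(v)+2s^{-1/2}v^TA_ke^k.\tag{13}$$

By (7), we can choose $\eta=o(1/\log s)$ with $s/(n\eta^2)\to0$. Consider the averages $n^{-1}\sum_iv_i^q$ and $n^{-1}\sum_{i\in L_k}v_i^q$ for $q=1,2$. Each has variance $O(1/n)$. By Chebyshev's inequality, with probability tending to one they lie within $\eta$ of their means for every $k\in S$.

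We work on this event, and assume also that (11) holds and all active features are light. Then $\|v\|^2=O(n)$, $\bar v_{L_k}=O(\eta)$, and
$$N_k\big[\operatorname{imp}(v)-\operatorname{imp}(v_{L_k})\big]\ge(1-\delta)n\gamma-o(n).$$

For finite $J$, the pair term of $D_k(v)$ differs from $v^TK_kv$ by $O(\eta Mn)$, which is $o(m)$ by (7). Because $\phi$ is constant on bins, (12) gives
$$\mathbb E\,v^TK_kv=(n-1)\lambda\int_{1-\delta}^1\phi^2\ge(n-1)\lambda\gamma.$$
By (T3), the variance of $v^TK_kv$ is at most $Cn\lambda(1+\lambda)\le Cm^2/n$. With probability tending to one, it therefore lies within $\eta m$ of its mean for every $k\in S$. We conclude that $\min_kD_k(v)\ge m\gamma-o_P(m)$, for finite and infinite $J$ alike.

Given a light column $x_k$ with $\|v\|^2=O(n)$, the last term of (13) is centered and sub-Gaussian with norm at most $CM\sqrt{n/s}$. Its maximum modulus over $S$ is thus $O_P(M\sqrt{n\ell/s})$. This is $o_P(s\ell)$, because $n\asymp s^2\ell/(1+\lambda)$ and (7) gives $M^2/(1+\lambda)=o(s)$. ∎

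### C Analysis of the prior

**Proof of Lemma 3.** Condition (1) holds because the components vanish on $[0,1-\delta]$. Moreover,
$$\operatorname{gap}(\phi_k)=\operatorname{var}\phi_k(U)=J^{-1}\sum_\beta(\theta_{k\beta}-\bar\theta_k)^2.$$
This is a $\chi^2_{J-1}/J$ variable. Since $J\gg\log s$, it is $1+o_P(1)$ uniformly in $k$. With probability tending to one, all gaps of the $f_k$ therefore exceed $\gamma/s$, and $\operatorname{var}(y_1)=\sigma^2+b+o(1)<1$.

Next, $\mathbb E\phi_k(U)^4\le16\|\theta_k\|_4^4/(\delta J)$. The map $\theta\mapsto\|\theta\|_4$ is 1-Lipschitz, with mean at most $(3J)^{1/4}$. It exceeds $2(3J)^{1/4}$ with probability at most $e^{-\sqrt{3J}/2}=o(1/s)$. This gives the fourth moment condition for large $B_0$.

Finally, $\phi_k(\alpha U)=0$ for $\alpha\le1-\delta$. For larger $\alpha$ we have $\delta/\alpha\le1$, so
$$\big(\mathbb E|\phi_k(\alpha U)|^q\big)^{1/q}\le\frac2{\sqrt\delta}\Big(J^{-1}\sum_\beta|\theta_{k\beta}|^q\Big)^{1/q}\le\frac{C\sqrt q}{\sqrt\delta}\,J^{-1}\sum_\beta e^{\theta_{k\beta}^2/8}.$$
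The last step uses $|x|^q\le(Cq)^{q/2}e^{x^2/8}$, with $C$ absolute, and the fact that the final average is at least one. Squaring and summing gives
$$\sum_k\psi(f_k)^2\le\frac C\delta\cdot\frac1{sJ}\sum_{k,\beta}e^{\theta_{k\beta}^2/4}.$$
The average converges in probability to $\sqrt2$. For large $B_0$, the sum is at most $B$ with probability tending to one. ∎

**Proof of Lemma 4.** Apply (T4) to $Y_k=s^{-1}R_k\mathbf 1\{k\text{ is light}\}$, with $\rho=CM/s$. The bound tends to zero because $\rho\log n\to0$ by (7). With probability tending to one, every $k\in V$ is light. Since $\|R_k\|\le\operatorname{tr}R_k\le n/\delta$, truncation changes the expected sum by at most $1/(\delta n)$ in norm. ∎

**Proof of Lemma 5.** For independent uniform $U$ and $U'$,
$$\operatorname{var}r(U,U)=(1-1/J)^2\,\frac{1-\delta}\delta,\qquad\mathbb Er(U,U')^2=\frac{1-1/J}J.$$
It follows that $\mathbb E\|H_j\|_F^2=(1+o(1))\kappa^2m/\delta=(2+o(1))\tau^2$. Both $\sup_x\mathbb Er(x,U)^2$ and $\mathbb Er(U,U')^4$ are $O(1/J)$. Applying (T3) to the kernel $r^2$, and adding the diagonal terms, gives
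$$\operatorname{var}\|H_j\|_F^2\le C\kappa^4n(1+\lambda)^2\le C\tau^4/n.$$

Call $j$ *regular* if it is light and $\|H_j\|_F^2$ lies within $n^{-1/4}\tau^2$ of its mean. Each feature is regular with probability $1-o(1)$. Let $V_1$ and $V_0$ be the regular features in $T$ and $S^c$. Markov's inequality gives the required sizes.

For regular $j$, the absolute row sums of $H_j$ are at most $\rho=CM/s=o(1)$. This proves the norm bound in (9), and the case $j=j'$ holds by definition.

For $j\ne j'$, condition on a regular column $x_{j'}$. As a function of $x_j$, the quantity $\operatorname{tr}(H_jH_{j'})$ has mean zero. Changing $x_{ij}$ affects only row and column $i$ of $H_j$, by at most $C\kappa$ per entry. It therefore changes the trace by at most $C\kappa\rho$. By (T2), the trace is $O(\kappa\rho\sqrt{n\ell})=O(\rho\ell)$ with probability at least $1-p^{-3}$. A union bound over pairs completes the proof. ∎

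**Proof of Lemma 6.** Put $\Gamma_{jj'}=\frac12z^TH_jH_{j'}z$. By (9), $\|H_jH_{j'}\|_F=o(\sqrt\ell)$ and $\|H_jH_{j'}\|=o(1)$. Hence (T1) gives
$$\zeta:=\mathbb E\max_{j,j'}\big|\Gamma_{jj'}-\tau^2\mathbf 1\{j=j'\}\big|=o(\ell).$$
For smooth bounded $\varphi$ with bounded derivatives, Gaussian integration by parts gives
$$\mathbb E[Q_j\varphi(Q)]=\sum_{j'}\mathbb E[\Gamma_{jj'}\,\partial_{j'}\varphi(Q)].$$

For $\alpha>0$, let $F(x)=\alpha^{-1}\log\sum_je^{\alpha x_j}$. Then $|F(x)-\max_jx_j|\le\ell/\alpha$ and $\sum_{j,j'}|\partial_j\partial_{j'}F|\le2\alpha$. Take $Z\sim N(0,\tau^2I)$ independent of $z$, and put $Y_u=\sqrt u\,Q+\sqrt{1-u}\,Z$. The identity above and its counterpart for $Z$ yield
$$\Big|\frac d{du}\mathbb EF(Y_u)\Big|=\frac12\Big|\sum_{j,j'}\mathbb E\big[(\Gamma_{jj'}-\tau^2\mathbf 1\{j=j'\})\,\partial_j\partial_{j'}F(Y_u)\big]\Big|\le\alpha\zeta.$$
Integrate over $u\in(0,1)$, and let $\alpha\to\infty$ slowly enough that $\alpha\zeta=o(\ell)$. We obtain
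$$\mathbb E\max_jQ_j=\mathbb E\max_jZ_j+o(\ell)=\tau\sqrt{2\log|V|}+o(\ell).$$
The Gaussian Poincaré inequality gives
$$\operatorname{var}\max_jQ_j\le\mathbb E\max_j\|H_jz\|^2\le2(\tau^2+\zeta)=O(\ell).$$
The maximum is therefore within $o_P(\ell)$ of its mean. ∎
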